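# NEARLY SHARP BOUNDS FOR THE GAUSSIAN APPROXIMATION OF MULTIVARIATE EMPIRICAL DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $S_N$ be $N$ times the centred empirical df of $N$ independent random vectors in $\mathbb R^k$. For every $k\ge2$ we construct one df such that, for i.i.d. samples from it, every coupling of $S_N$ with a Gaussian process of the same covariance has uniform error at least $(\log N)^{k-1/(2k-2)-o(1)}$, with probability tending to one. This is nearly best possible: the error $O((\log N)^k)$ can be attained for arbitrary independent observations. The worst-case root mean square error is shown to be of exact order $(\log N)^{k-1/2}$.

KEY WORDS & PHRASES: *Empirical process, strong approximation, lower bounds, non-i.i.d. case.*

## 1. INTRODUCTION

Fix a dimension $k$. Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^k$, whose distribution functions (df's) $F_1,\dots,F_N$ may differ and may have jumps. Write $\mathbb F_N$ for the empirical df, $\bar F_N$ for the average of the $F_n$, and
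$$S_N(t)=N(\mathbb F_N(t)-\bar F_N(t)).$$
Let $G_N$ be a separable centred Gaussian process with the covariance of $S_N$. A *coupling* is a joint construction of the sample and $G_N$. The letters $c,C$ denote positive constants depending on $k$ only.

VAN ZUYLEN [18] bounded the fluctuations of $S_N$ uniformly over all such arrays, as a step towards normal approximation of rank statistics. We ask how accurately $S_N$ itself can be replaced by $G_N$, with the same uniformity.

For i.i.d. observations on the line, the optimal error is of order $\log N$ (KOMLÓS, MAJOR and TUSNÁDY [9]). TUSNÁDY [16] obtained $(\log N)^2$ for the uniform distribution on the square. For $k\ge3$ the upper bounds known to us grow like a power of $N$; see [11], [13], [6] and the survey in [5, section E.2]. In the other direction there is the bound $\log N$ inherited from a marginal, and the bound $(\log N)^{(k-1)/2}$ of BECK [2] for the uniform distribution. Our main result shows that the worst case has more than twice Beck's exponent.

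**THEOREM 1.** *For every $k\ge2$ there is a df $F$ on $[0,1]^k$ such that, if $F_1=\dots=F_N=F$ and $N$ is sufficiently large, every coupling satisfies*
$$\mathbb P\Big(\sup_t|S_N(t)-G_N(t)|\ge c\,\frac{(\log N)^{k-1/(2k-2)}}{(\log\log N)^{(k+2)/2}}\Big)\ge1-N^{-1/4}.$$

For $k\ge3$ the exponent exceeds $k-\frac12$, which is the exponent of the combinatorial discrepancy of orthants (NIKOLOV [12], WENGIEL [17]). So the error is not explained by the need to round masses to integers. It comes from third cumulants, accumulated over many scales.

The second theorem shows that the exponent cannot be raised by more than $1/(2k-2)$, even in the non-i.i.d. case.

**THEOREM 2.** *For $k\ge1$, $N\ge3$ and arbitrary df's $F_1,\dots,F_N$ there is a coupling such that*
$$\mathbb P\Big(\sup_t|S_N(t)-G_N(t)|>C(\log N)^{k-1}(\log N+x)\Big)\le e^{-x}\qquad(x\ge0),$$
$$\sup_t\mathbb E(S_N(t)-G_N(t))^2\le C(\log N)^{2k-1}.$$

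The last inequality is sharp in every dimension.

**THEOREM 3.** *For $k\ge1$ and every sufficiently large $N$ there is a df on $[0,1]^k$ such that, for an i.i.d. sample from it, every coupling satisfies*
$$\int_{[0,1]^k}\mathbb E(S_N(t)-G_N(t))^2\,dt\ge c(\log N)^{2k-1}.$$

We do not close the gap between theorems 1 and 2, and our lower bounds do not concern the uniform distribution.

The use of Haar functions and product test functions goes back to Roth and HALÁSZ [8]. That skewness governs the optimal coupling of a real sum is known from RIO [14]. The proof of theorem 2 uses the determinant bound of LOVÁSZ, SPENCER and VESZTERGOMBI [10], a variant of D-optimal design, and the idea of building couplings from Stein identities (CHATTERJEE [7], BONIS [3]).

Besides textbook results, we use the following three.

**LEMMA 1** (BRENIER [4]). *Let $g$ be a standard normal vector and $y$ a bounded random vector. Some joint law with these marginals maximises $\mathbb E\langle g,y\rangle$, and under it $y=\nabla\Phi(g)$ a.s. for a convex $\Phi$.*

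**LEMMA 2** (a case of SPIELMAN and SRIVASTAVA [15]). *If $Q$ is an orthogonal projection in $\mathbb R^n$ of rank at least $n/2$, there is a set of $\lfloor n/8\rfloor$ coordinates such that $|Qx|^2\ge|x|^2/8$ for all $x$ supported on it.*

**LEMMA 3** ([1, theorem 8.2.1]). *Let $(Y_a)_{0\le a\le1}$ be random vectors with weakly continuous laws. Suppose that $\frac d{da}\mathbb E\phi(Y_a)=\mathbb E\langle v_a(Y_a),\nabla\phi(Y_a)\rangle$ for all smooth compactly supported $\phi$, where $v$ is Borel and $\int_0^1\mathbb E|v_a(Y_a)|^2da<\infty$. Then the $Y_a$ can be constructed jointly so that $Y_1-Y_0=\int_0^1v_a(Y_a)\,da$.*

In section 2, lemmas 4 and 5 prepare theorem 1, and lemmas 6–11 prepare theorem 2. Section 3 completes the proofs.

## 2. SOME LEMMAS

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$. The standard normal density is $\varphi$.

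For a random vector $r$, let $[r]$ be the supremum of $|\mathbb E\langle z,r\rangle|$ over all $z$, defined jointly with $r$, such that $\mathbb Ezz^T\le I$. This quantity depends only on the law of $r$ and is subadditive. It does not increase under conditional expectation or multiplication by an indicator. If $r$ lies in a fixed subspace of dimension $d$, then $[r]^2\le d\,\mathbb E|r|^2$.

In lemmas 4 and 5 we have $k\ge2$. The number $\delta$ is small, $\beta$ is large, and the integer $m$ is large in terms of both. The constants $c,C$ do not depend on $\delta$ or $\beta$. Put
$$q=2\lceil\beta\log m\rceil,\qquad\lambda=2^q,\qquad J=\lceil m^{(k-2)/(k-1)}/q\rceil,\qquad p=\int_1^\infty\varphi .$$

**LEMMA 4.** *There are disjoint sets $E_1,\dots,E_J\subset(0,1)^k$, with union $E$ and sizes $n_j\le4^m$ satisfying $\lambda\le n_{j+1}/n_j\le2\lambda$, for which the following holds. Let $\eta_e$, $e\in E$, be independent Bernoulli$(p)$ variables. There are random functions $\nu_j$ on $[0,1]^k$, determined by the $\eta_e$ with $e\in E_1\cup\dots\cup E_j$, such that, with $y_j(e)=\int_{t\ge e}\nu_j(t)\,dt$,*
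$$\Big\|\int\Big|\sum_j\nu_j\Big|\Big\|_{4/3}\le C,\tag{2.1}$$
$$|y_j(e)|\le1,\qquad\|y_j(e)\|_2\le m^C\lambda^{1/4}/n_j\qquad(e\in E),\tag{2.2}$$
$$y_j(e)=\kappa_j\alpha_e(\eta_e-p)+r_j(e)\quad(e\in E_j),\qquad[r_j]\le C\delta^{1/4}\kappa_jn_j.\tag{2.3}$$
*Here $\kappa_j>0$ and $\alpha_e\in[0,1]$ are constants, $\sum_{e\in E_j}\alpha_e\ge cn_j$, and*
$$\sum_j\kappa_jn_j\ge c\,\delta^2m^{k-1/(2k-2)}q^{-(k+2)/2}.\tag{2.4}$$

**PROOF.** Put $\ell_j=m+(j-1)q$ and $\varepsilon=\delta q^{-(k+1)/2}$. We use the tensor Haar basis, normalised by $|h|=1$ on the support of $h$. Say that $h$ has *level* $\ell$ if its support has volume $2^{-\ell}$, and is *proper* if none of its $k$ factors is constant.

A point lies in the supports of at most $C(1+\ell)^{k-1}$ functions of level $\ell$. It lies in the supports of exactly $\Lambda_j=\binom{\ell_j+k-1}{k-1}\asymp m^{k-1}$ proper functions of level $\ell_j$. The function $b_h(x)=2^\ell\int_{t\ge x}h$ satisfies $|b_h|\le|h|$.

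*Step 1: a random density.* Let $Z_j=\sum\zeta_hh$, summed over the proper $h$ of level $\ell_j$, with independent standard normal $\zeta_h$. Let $\Gamma_j(t,t')$ be its covariance. Let $d_i$ be the number of common leading binary digits of $t_i$ and $t_i'$, and put $d=\sum d_i$ and $v=(d-\ell_j)_+$. Counting the supports that contain both points, and using $(\ell_J-\ell_1)^{k-1}\le m^{k-2}$, we get for $i\le j$
$$|\Gamma_i|\le\min\{\Lambda_i,(1+d-\ell_i)_+^{k-1}\}\le C_0m^{k-2}(1+v).$$
Define $a>0$ by $a^2=\varepsilon^2/(C_0Jm^{k-2})$, and put
$$\mu_j=\prod_{i\le j}\exp(aZ_i-a^2\Lambda_i/2),\qquad\mu_0=1,\qquad\rho_j=\mu_j-\mu_{j-1}-aZ_j.$$
Then $a^2\sum_{i\le j}|\Gamma_i|\le\varepsilon^2(1+v)$. In particular $\mathbb E(\int\mu_j)^2\le C$. The covariance of $\rho_j$ is
$$H=\exp\Big(a^2\sum_{i\le j}\Gamma_i\Big)-\exp\Big(a^2\sum_{i<j}\Gamma_i\Big)-a^2\Gamma_j,$$
so that
$$|H|\le a^2|\Gamma_j|\big(e^{\varepsilon^2(1+v)}-1\big)\le Ca^2\varepsilon^22^{v/2}\,1\{d\ge\ell_j\}.$$

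The kernel $H$ is a linear combination of kernels $\prod_i1\{d_i\ge s_i\}$, which are diagonal in the Haar basis. Hence the coefficients $2^\ell\int\rho_jh$ of $\rho_j$ are uncorrelated. For two independent uniform points of a support of level $\ell$ we have $\mathbb P(d=\ell+r)\le(1+r)^{k-1}2^{-r}$. A coefficient of level $\ell$ therefore has variance at most $V_\ell$, where for $u\ge0$
$$V_{\ell_j-u}=Ca^2\varepsilon^2(1+u)^{k-1}2^{-u},\qquad V_{\ell_j+u}=Ca^2\varepsilon^22^{u/2}.$$

*Step 2: removing low levels.* Let $\nu_j'$ be $aZ_j$ plus the part of $\rho_j$ of level at least $\ell_j-q/2$. The discarded part has expected squared $L^2$ norm at most $m^C\lambda^{-1/2}$. The differences $\mu_j-\mu_{j-1}$ telescope. So for large $\beta$, both $\int|\sum_j\nu_j'|$ and $\int|\nu_j'|$ have second moment at most $C$.

Let $y_j'(x)=\int_{t\ge x}\nu_j'$. Level $\ell$ of $\rho_j$ contributes to it a term $r_{j\ell}(x)$ with
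$$\mathbb E\,r_{j\ell}(x)^2\le C(1+\ell)^{k-1}4^{-\ell}V_\ell.\tag{2.5}$$
The contribution of $aZ_j$ is $\kappa_j'\langle v_x,\zeta\rangle$, where $\kappa_j'=a2^{-\ell_j}\Lambda_j^{1/2}$ and $v_x=\Lambda_j^{-1/2}(b_h(x))_h$, indexed by the proper $h$ of level $\ell_j$. Consequently, for every $x$,
$$\|y_j'(x)\|_2\le m^C\lambda^{1/4}2^{-\ell_j}.\tag{2.6}$$

*Step 3: the points.* Put $n_j=\lfloor\delta\Lambda_j2^{\ell_j}\rfloor$. For independent uniform $x,x'$ we have $|v_x|\le1$, $\mathbb E|v_x|^2=12^{-k}$ and
$$\mathbb E\langle v_x,v_{x'}\rangle^2\le\Lambda_j^{-2}\sum_{s,s'}2^{-\sum_i\max(s_i,s_i')}\le C\Lambda_j^{-1}2^{-\ell_j}.$$
Here $s,s'$ range over the nonnegative integer vectors with sum $\ell_j$. A random choice thus yields disjoint sets $E_j$ of $n_j$ points such that, with $\alpha_e=|v_e|$,
$$\sum_{e\in E_j}\alpha_e\ge cn_j,\qquad\sum_{e\ne e'}\langle v_e,v_{e'}\rangle^2\le C\delta n_j.$$
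Let $K$ be the Gram matrix of the $v_e$. Polar decomposition and the Powers–Størmer inequality give orthonormal vectors $u_e$ with
$$\sum_e|v_e-\alpha_eu_e|^2=\|K^{1/2}-\operatorname{diag}\alpha\|_{HS}^2\le\|K-\operatorname{diag}\alpha^2\|_{tr}\le C\delta^{1/2}n_j.$$
The variables $\gamma_e=\langle u_e,\zeta\rangle$, $e\in E$, are independent standard normal.

Now restrict all vectors to $E_j$. The vector $r_{j,\ell_j-u}$ lies in a fixed space of dimension at most $C2^{-u}n_j/\delta$. By (2.5),
$$[r_{j,\ell_j-u}]\le C\varepsilon\delta^{-1/2}(1+u)^{(k-1)/2}\kappa_j'n_j,\qquad[r_{j,\ell_j+u}]\le C\varepsilon2^{-u/2}\kappa_j'n_j.$$
The first bound is needed only for $u\le q/2$. Summing, we find
$$\big[\,y_j'-\kappa_j'(\alpha_e\gamma_e)_e\,\big]\le C\delta^{1/4}\kappa_j'n_j.\tag{2.7}$$

*Step 4: truncation.* Let $\Omega_j=\{\max_{e\in E}|y_j'(e)|\le1\}$. Since $|E|=2^{m+o(m)}$, (2.6) gives $\mathbb P(\Omega_j^c)\le2^{-m/2}$. Put
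$$\eta_e=1\{\gamma_e>1\},\qquad\nu_j=\mathbb E(\nu_j'1_{\Omega_j}\mid\eta),\qquad\kappa_j=\frac{\varphi(1)}{p(1-p)}\,\kappa_j'.$$
The inequalities of Hölder and Jensen give (2.1) and (2.2). Since $\kappa_j'\mathbb E(\gamma_e\mid\eta)=\kappa_j(\eta_e-p)$ and $\|\gamma_e1_{\Omega_j^c}\|_2\le C2^{-m/8}$, (2.7) gives (2.3). Finally,
$$\sum_j\kappa_jn_j\ge c\,\delta Ja\,m^{3(k-1)/2}\ge c\,\delta\varepsilon J^{1/2}m^{k-1/2},$$
which implies (2.4). □

**LEMMA 5.** *For suitable $\delta,\beta,C_1,c_1$, depending on $k$ only, the following holds for large $m$. Let $2^{C_1m}\le\sigma\le2^{C_1m+1}$, and put $\sigma_e=\sigma_j=\sigma\lambda^{2(J-j)}$ for $e\in E_j$. Let $(S_e)$ be independent centred Poisson variables and $(G_e)$ independent centred normal variables, both with variances $\sigma_e^2$. Under any joint law,*
$$R:=\Big\|\sup_t\Big|\sum_{e\le t}(S_e-G_e)\Big|\Big\|_4\ge R_m:=c_1m^{k-1/(2k-2)}(\log m)^{-(k+2)/2}.$$

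**PROOF.** We may assume $R\le m^k$. Put $\Delta=S-G$, $s_e=S_e/\sigma_e$ and $g_e=G_e/\sigma_e$. Inclusion and exclusion gives $\|\Delta_e\|_4\le2^kR$. Let $\tilde g=(g+g')/\sqrt2$, where $g'$ is an independent standard normal vector. A subscript $j$ on $\tilde g$ or $\eta$ denotes restriction to $E_j$.

*Step 1: choosing $\eta$.* Given $\eta_1,\dots,\eta_{j-1}$, generate $\eta_j$ from $\tilde g_j$ and fresh randomness, so that it has its product law and maximises the conditional expectation of $\langle\tilde g_j,y_j\rangle$. Then $\eta$ has the law required in lemma 4. By lemma 1,
$$y_j|_{E_j}=\nabla\Phi_j(\tilde g_j),$$
where the convex function $\Phi_j$ depends on $\eta_1,\dots,\eta_{j-1}$. We normalise it to have Gaussian mean zero. With $y=\sum_jy_j$, (2.1) gives
$$\mathbb E\langle y,\Delta\rangle=\mathbb E\int\sum_j\nu_j(t)\sum_{e\le t}\Delta_e\,dt\le CR.\tag{2.8}$$

Compare $\eta_j$ with the competitor $\eta_e^0=1\{\tilde g_e>1\}$. Since $\mathbb E\eta_e^0=\mathbb E\eta_e$, optimality and (2.3) give
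$$\sum_{e\in E_j}\alpha_e\mathbb E|\tilde g_e-1||\eta_e^0-\eta_e|=\sum_{e\in E_j}\alpha_e\mathbb E\tilde g_e(\eta_e^0-\eta_e)\le C\delta^{1/4}n_j.$$
By Cauchy–Schwarz, $\sum_{E_j}\alpha_e\mathbb E|\tilde g_e^2-1||\eta_e^0-\eta_e|\le C\delta^{1/8}n_j$. Also $\mathbb E(\tilde g_e^2-1)\eta_e^0=\varphi(1)$. Using (2.3) again and fixing $\delta$ small, we obtain
$$\sum_{e\in E_j}\mathbb E(\tilde g_e^2-1)y_j(e)\ge c\kappa_jn_j.$$
The corresponding sums over $E_i$ vanish for $i>j$, by independence. For $i<j$ they total at most $m^C\lambda^{-3/4}$ in absolute value, by (2.2). Put $\xi_e=g_e^2-1$, so that $\mathbb E(\xi_e\mid\tilde g,\eta)=\frac12(\tilde g_e^2-1)$. For large $\beta$ we conclude that
$$\mathbb E\langle y,\xi\rangle\ge c\sum_j\kappa_jn_j-1.\tag{2.9}$$

*Step 2: the conditional mean of $y$ is nearly a gradient.* Define
$$\Psi_j(x)=\sigma_j\mathbb E(\Phi_j(x_j)\mid\tilde g=x),\qquad\Psi_j'(x)=\sum_{i>j}\sum_{e\in E_i}\sigma_ix_e\,\mathbb E(y_j(e)\mid\tilde g=x).$$
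Let $\mathcal S\Psi(x)=\sqrt2\,\mathbb E\Psi((x+g')/\sqrt2)$, and put
$$\Theta=\sum_j\mathcal S(\Psi_j+\Psi_j'),\qquad w_e=\sigma_e^{-1}\partial_e\Theta(g).$$
For $e\in E_j$ the term $\Psi_j$ contributes exactly $\mathbb E(y_j(e)\mid g)$ to $w_e$. For $e\in E_i$ with $i>j$, the term $\Psi_j'$ contributes exactly this quantity, and $\Psi_j$ contributes nothing.

To bound the other contributions, note that the Hermite expansion gives $\mathbb E|\nabla\mathcal S\Psi(g)|^2\le\|\Psi(g)\|_2^2$. Hence
$$\sum_{e\in E_i}\|\partial_e\mathcal S\Psi(g)\|_2\le n_i^{1/2}\|\Psi(g)\|_2.$$
Write $Y_j=m^C\lambda^{1/4}/n_j$ for the bound in (2.2). The Gaussian Poincaré inequality and independence give, respectively,
$$\|\Psi_j(g)\|_2\le\sigma_jn_j^{1/2}Y_j,\qquad\|\Psi_j'(g)\|_2\le C\lambda^{-1}\sigma_jn_j^{1/2}Y_j.$$
So the contributions of $\Psi_j$ for $i<j$ and of $\Psi_j'$ for $i\le j$ have $L^2$ norms totalling at most $C\lambda^{-1}n_jY_j$. The same holds for the missing terms $y_j(e)$ with $i<j$. Fixing $\beta$ large, we obtain
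$$\sum_{e\in E}\|w_e-\mathbb E(y(e)\mid g)\|_2\le1.\tag{2.10}$$

*Step 3: two expansions.* Since $|y_j|\le1$ and $\Theta$ is a Gaussian convolution, $\Theta$ and its partial derivatives of order at most six are bounded by $\sigma2^{Cm}(1+|x|)$. Taylor's formula along the given coupling yields
$$\mathbb E\Theta(s)-\mathbb E\Theta(g)=\mathbb E\langle w,\Delta\rangle+O(2^{Cm}/\sigma).$$

Next let $U_u$ have independent coordinates. The $e$-th is a centred Poisson$(u\sigma_e^2)$ variable divided by $\sigma_e$, plus an independent $N(0,1-u)$ variable. Expanding the generators gives
$$\frac d{du}\mathbb E\Theta(U_u)=\sum_e\frac{\mathbb E\partial_e^3\Theta(U_u)}{6\sigma_e}+O(2^{Cm}/\sigma).$$
The same computation for $\partial_e^3\Theta$ allows us to replace $U_u$ by $g$ on the right. Two Gaussian integrations by parts then give
$$\mathbb E\Theta(s)-\mathbb E\Theta(g)=\tfrac16\mathbb E\langle w,\xi\rangle+O(2^{Cm}/\sigma).$$

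For large $C_1$ both remainders are at most 1. Moreover $y$ and $\Delta$ are conditionally independent given $g$. Thus (2.8) and (2.10) imply $\mathbb E\langle y,\xi\rangle\le C(R+1)$. Now apply (2.9) and (2.4). □

We turn to the upper bound. In lemmas 6–11, $A$ is a set of size $n$, and $\mathcal F\subset\mathbb R^A$ is a finite set such that **all minors of the matrix $(f(e))$ lie in $[-1,1]$**. This property survives restriction to a subset of $A$. Statements involving $f$ hold for all $f\in\mathcal F$, and constants are absolute. We identify $e\in A$ with a unit vector, and write $H_B$ for a principal submatrix.

Let $H\ge0$ be a matrix on $B=B'\cup Y$, a disjoint union. The minimum $\ell_e$ of
$$|g|^2+\langle e-g,H(e-g)\rangle,\qquad g\in\mathbb R^B,\tag{2.11}$$
is attained at $g=H(I+H)^{-1}e$ and equals $(H(I+H)^{-1})_{ee}$. If $\Sigma\ge I$ is the Schur complement of $I+H$ on $Y$, then
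$$\sum_{e\in Y}\ell_e=\operatorname{tr}(I-\Sigma^{-1})\le\log\det\Sigma=\log\det(I+H)-\log\det(I+H_{B'}).\tag{2.12}$$
We also need two standard bounds:
$$\mathbb Ee^{\langle\gamma,Q\gamma\rangle-\operatorname{tr}Q}\le e^{2\|Q\|_{HS}^2},\qquad\mathbb Ee^{|L\xi|^2}\le e^{2\|L\|_{HS}^2}.\tag{2.13}$$
In the first, $\gamma$ is standard normal and $Q$ is symmetric with $\|Q\|\le\frac14$. In the second, $\|L\|\le\frac12$ and the $\xi_e\in[-1,1]$ are independent and centred.

**LEMMA 6.** *Let $w_e>0$ have sum $\bar w$, let $W=\operatorname{diag}w$, and let $b>0$. There is $K\ge0$ with $\log\det(I+WK)\le b$ such that $\langle f,(W^{-1}+K)^{-1}f\rangle\le4\bar w/b$ and, for all $e$ and $g$,*
$$|\langle f,e-g\rangle|\le6+(4\bar w/b)^{1/2}\big(\langle g,W^{-1}g\rangle+\langle e-g,K(e-g)\rangle\big)^{1/2}.\tag{2.14}$$

**PROOF.** By scaling, assume $\bar w=b/2$. For $v\ge w$ and $\pi\in[0,\infty)^{\mathcal F}$, with sums $\bar v,\bar\pi$, put $V=\operatorname{diag}v$, $K=\sum\pi_fff^T$ and $\mathcal D=\det(I+VK)$. By Cauchy–Binet, $\mathcal D$ is multi-affine in $(v,\pi)$ with nonnegative coefficients, and
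$$\mathcal D\le\sum_r(\bar v\bar\pi)^r/r!^2\le e^{\bar v+\bar\pi}.$$
Maximise $\log\mathcal D-2(\bar v+\bar\pi)$. Comparison with $(w,0)$ gives $\bar v+\bar\pi\le b$, and hence the determinant bound.

Put $u=(V^{-1}+K)^{-1}f$ and $z=V^{-1}u$. Then $f=Ku+z$ and
$$\langle u,Ku\rangle+\langle z,Vz\rangle=\langle f,u\rangle=\partial_{\pi_f}\log\mathcal D\le2.$$
Also $\partial_{v_e}\partial_{\pi_f}\log\mathcal D=z_e^2$. So raising both $v_e$ and $\pi_f$ by $\frac12$ multiplies $\mathcal D$ by at least $1+z_e^2/4$. This factor is at most $\exp(2)$, whence $|z_e|\le6$. Both assertions now follow from $V\ge W$ and Cauchy–Schwarz. □

Take $w\equiv1$ and consider the eigenvectors of $K$ with eigenvalue at least 2. For every $b>0$ they span a subspace $\mathcal V_b$ with
$$\dim\mathcal V_b\le b,\qquad\operatorname{dist}(f,\mathcal V_b)^2\le12n/b.\tag{2.15}$$

**LEMMA 7.** *If $w_e\ge0$, $\sum w_e\le1$ and $b>0$, there is a matrix $T$ with*
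$$\|T\|\le2,\quad\|T\|_{tr}\le2b,\quad\sum_ew_e(f-Tf)_e^2\le C/b,\quad\max_e|(f-Tf)_e|\le C.$$

**PROOF.** First let the weights be powers of 4 with sum at most 12. Take $K$ from lemma 6, and put
$$H=W^{1/2}KW^{1/2},\quad A_i=\{w_e=4^i\},\quad B_i=\{w_e\le4^i\},\quad P_i=H_{B_i}(I+H_{B_i})^{-1}.$$
Define $T=W^{-1/2}(\sum_i1_{A_i}P_i)W^{1/2}$. By (2.12), the numbers $b_i=\operatorname{tr}(1_{A_i}P_i)$ have sum at most $b$. By (2.11), the diagonal entries of $P_i$ decrease with $i$. Thus for $j\le i$ the block $(A_i,A_j)$ of $T$ has norm at most $2^{j-i}$ and trace norm at most $2^{j-i}(b_ib_j)^{1/2}$. This proves the first two bounds.

Put $\hat f=W^{1/2}f$. The restriction $z_i$ of $W^{1/2}(f-Tf)$ to $A_i$ is the $A_i$-part of $(I+H_{B_i})^{-1}\hat f$. By block elimination, passing from $i-1$ to $i$ increases $\langle\hat f,(I+H_{B_i})^{-1}\hat f\rangle$ by at least $|z_i|^2$. Lemma 6 now gives the third bound.

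For $e\in A_i$, row $e$ of $T$ makes the last bracket in (2.14) equal to $(P_i)_{ee}/w_e$. Hence
$$\sum_ew_e\max_f(f-Tf)_e^2\le C.$$

For general $w$ and any probability vector $w'$, apply this construction to $w+w'+1/n$, rounded up to powers of 4. The matrices satisfying the first three bounds for $w$ form a compact convex set. The minimax theorem, applied to $\sum_ew_e'\max_f(f-Tf)_e^2$, gives the fourth bound. □

**LEMMA 8.** *There are matrices $M(\xi)$, linear in $\xi\in\mathbb R^A$, with $M(\xi)+M(\xi)^T=\operatorname{diag}\xi$, such that the maps $L_f\xi=M(\xi)f$ satisfy $\|L_f\|\le C$ and $\|L_f\|_{HS}^2\le C\log2n$.*

**PROOF.** Let $r=\lceil\log_2n\rceil$, $T_{-1}=0$ and $T_r=I$. Consider matrices $T_0,\dots,T_{r-1}$ with $\|T_l\|\le2$ and $\|T_l\|_{tr}\le2^{l+1}$. Put $S_j=T_j+T_{j-1}$ and, for $i\le j$,
$$m_{ij}(e)=(S_iS_i^T)_{ee}+|S_iS_j^Te|^2+|(S_iS_j^T)_{ee}|.$$
Then $\sum_em_{ij}(e)\le C2^i$. Let $w^{(l)}$ be $c$ times the sum of $2^{-i}(1+j-i)^{-2}m_{ij}$ over the pairs with $i$ or $j$ in $\{l,l+1\}$. Its total mass is at most 1, and it is continuous in $(T_l)$. By Kakutani's theorem, we can choose all $T_l$ at once to satisfy lemma 7 with weights $w^{(l)}$ and $b=2^l$.

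Define
$$M(\xi)=\tfrac12\sum_{j=0}^rS_j^T(\operatorname{diag}\xi)(T_j-T_{j-1}).$$
The required identity follows by telescoping. With $u_j=(T_j-T_{j-1})f$ and $N_j=S_j^T\operatorname{diag}u_j$, we have $L_f=\frac12\sum N_j$. Moreover $|u_j(e)|\le C$, and
$$\sum_em_{ij}u_i^2\le C(1+j-i)^2,\qquad\sum_em_{ij}u_j^2\le C(1+j-i)^22^{i-j}.$$
The three terms of $m_{ij}$ give, in turn,
$$\|N_iN_j^T\|^2\le C\sum_em_{ij}u_j^2,\quad\|N_i^TN_j\|^2\le C\sum_em_{ij}u_j^2,\quad|\operatorname{tr}N_i^TN_j|\le\sum_em_{ij}|u_iu_j|.$$
All three decay geometrically in $j-i$. The Cotlar–Stein lemma bounds $\|L_f\|$, and summing the traces bounds $\|L_f\|_{HS}$. □

**LEMMA 9.** *There are $B\subset A$ with $|B|\ge n/2$, a decreasing summable sequence $(\tau_t)$, and matrices $T_0=I,T_1,\dots$ on $\mathbb R^B$, with the following properties. The rows of $T_t$ have length at most $\tau_t$. With $u_t=(T_t-T_{t+1})f|_B$, and for all $h\in\mathbb R^B$,*
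$$\sum_t\tau_t^2|u_t|\le C,\qquad\sum_{t,e}|u_t(e)|\big((T_th)_e^2+(T_{t+1}h)_e^2\big)\le C|h|^2.\tag{2.16}$$

**PROOF.** Using (2.15) for $b=1,2,4,\dots$, choose an orthonormal basis $(\phi_i)$ with $\sum_{i\ge r}\langle f,\phi_i\rangle^2\le Cn/r$. Then $K=\sum(n/i)^{10/9}\phi_i\phi_i^T$ satisfies
$$K\ge I,\qquad\langle f,K^{-1}f\rangle\le C,\qquad\log\det(I+K/\lambda)\le Cn\lambda^{-9/10}.$$

Fix $\lambda\ge1$ and put $\omega=\lambda^{4/5}$. For $e\in B\subset A$ and $g\in\mathbb R^B$, write
$$\tilde g=\big(g,(K/\lambda)^{1/2}(e-g)\big)\in\mathbb R^A\times\mathbb R^A.$$
Call $g$ *admissible* for $e$ if $|\tilde g|^2\le1/\omega$ and $|\langle f,e-g\rangle|\le10$ for all $f$. Call $B$ *good* if there are admissible $g^e$, $e\in B$, with $\sum\tilde g^e(\tilde g^e)^T\le C_2I$.

*Step 1.* Suppose that $B$ is not good. We claim that, for a large absolute $C_2$, there are a nonempty $Y\subset B$ and a matrix $Z\ge0$ such that
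$$\log\det(I+Z)+\sum_{e\in Y}Z_{ee}\le\frac{|Y|}{10\omega},\qquad\langle\tilde g,Z\tilde g\rangle>\frac1\omega\tag{2.17}$$
for all $e\in Y$ and all $g$ admissible for $e$. Here $Z_{ee}$ refers to the first copy of $\mathbb R^A$.

If some $e$ has no admissible vector, take $Y=\{e\}$ and $Z=0$. Otherwise the minimax theorem gives $Z_0\ge0$ of trace 1 such that $\sum\zeta_e>C_2$, where $\zeta_e$ is the minimum of $\langle\tilde g,Z_0\tilde g\rangle$ over admissible $g$.

For $x$ a power of 2, let $Y_x=\{2x<\zeta_e\le4x\}$. Obtain $Z_x$ from $Z_0/(x\omega)$ by setting the eigenvalues below 1 to zero. Each pair $(Y_x,Z_x)$ has the second property in (2.17). Furthermore
$$\sum_xx\omega\Big(\log\det(I+Z_x)+\sum_{e\in Y_x}(Z_x)_{ee}\Big)\le C,\qquad\sum_xx|Y_x|>C_2/4.$$
So some pair with $Y_x$ nonempty has the first property as well.

*Step 2.* Let disjoint sets $Y_1,\dots,Y_r$, with matrices $Z_1,\dots,Z_r$, arise in this way, each $Y_s$ from a set containing $B_s=Y_s\cup\dots\cup Y_r$. We claim that
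$$M:=|B_1|\le10\omega\log\det(I+K/\lambda).$$
Suppose not. Apply lemma 6 on $B_1$, with unit weights and $b=M/(10\omega)$, and add $K/\lambda$ to the resulting matrix. This gives $K'$ on $B_1$ with $\log\det(I+K')\le M/(5\omega)$.

On $\mathbb R^{B_s}$ define
$$Lx=\big(-x1_{B_{s+1}},(K/\lambda)^{1/2}x\big),\qquad H=K'_{B_s}+L^TZ_sL.$$
For $e\in Y_s$ let $g^e$ minimise (2.11), and put $\bar g^e=(g^e1_{Y_s},0)$. Then $\tilde g^e=\bar g^e+L(e-g^e)$. Since $L^TL\le I+K'_{B_s}$, (2.12) gives
$$\sum_{e\in Y_s}\ell_e\le\log\frac{\det(I+K'_{B_s})}{\det(I+K'_{B_{s+1}})}+\log\det(I+Z_s).$$
The $\bar g^e$ are the columns of a contraction of $\mathbb R^{Y_s}$, so $\sum_{e\in Y_s}\langle\bar g^e,Z_s\bar g^e\rangle\le\sum_{e\in Y_s}(Z_s)_{ee}$. Summing over $s$, we find $s$ and $e\in Y_s$ with
$$\ell_e+\langle\bar g^e,Z_s\bar g^e\rangle\le\frac3{10\omega}.$$
By (2.14), $g^e$ is admissible. But $\langle\tilde g^e,Z_s\tilde g^e\rangle\le6/(10\omega)$, contradicting (2.17).

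*Step 3.* Let $\lambda_0=1$, let $\lambda_1$ be a large absolute constant, and put $\lambda_{t+1}=\lambda_t^{3/2}$ for $t\ge1$. Put $\tau_t=\lambda_t^{-2/5}$. Starting from $A$, delete a set $Y$ from step 1 whenever the current set is not good for some $\lambda_t$, $t\ge1$. By step 2, at most $Cn\sum_{t\ge1}\lambda_t^{-1/10}\le n/2$ elements are deleted.

On the final set $B$, the admissible vectors form the rows of matrices $R_t$ with
$$\|R_t\|\le C,\qquad\|(I-R_t)K_B^{1/2}\|\le C\lambda_t^{1/2}.$$
Let $\Pi_t$ be the spectral projection of $K_B$ on $[\lambda_t,\infty)$. Then $|f-\Pi_tf|\le C\lambda_t^{1/2}$, and admissibility gives $|\Pi_te|\le\sqrt2\,\tau_t$.

Set $T_t=R_t\Pi_{t-1}$ for $t\ge1$. Since $\tau_t\lambda_{t-1}^{1/2}\le1$, we have $|u_t(e)|\le C$ and $|u_t|\le C\lambda_{t+1}^{1/2}$. The first part of (2.16) follows, because $\frac34<\frac45$. For $t\ge1$,
$$T_th-\Pi_{t+2}h=(R_t-I)\Pi_{t+2}h+R_t(\Pi_{t-1}-\Pi_{t+2})h,$$
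so $\sum_{t\ge0}|T_th-\Pi_{t+2}h|^2\le C|h|^2$. Finally, for $t'\ge t+2$,
$$\sum_e|u_t(e)|(\Pi_{t'}h)_e^2\le\sqrt2\,\tau_{t+2}|u_t||h|^2\le C\lambda_{t+1}^{-1/10}|h|^2.$$
These two estimates give the second part. □

Below, $\epsilon$ denotes a vector of independent symmetric signs.

**LEMMA 10.** *Let $B$ be as in lemma 9, and let $W$ be standard normal on $\mathbb R^B$ and independent of $\epsilon$. Then $(\epsilon,W)$ can be coupled with $O\sim N(0,\frac{17}{16}I)$ so that*
$$\mathbb E\exp\big(\theta\langle f,\epsilon+W/4-O\rangle\big)\le e^{C\theta^2}\qquad(|\theta|\le c).$$

**PROOF.** Let $\gamma,\gamma'$ be independent standard normal vectors. Put $s_a^2=1-a^2+\frac1{32}$ and
$$Y_a=a\epsilon+s_a\gamma'+\gamma/\sqrt{32}.$$
Then $Y_0$ has the law of $O$, and $Y_1$ that of $\epsilon+W/4$. In one dimension, with $U$ uniform on $[-1,1]$, integration by parts gives
$$\frac d{da}\mathbb E\phi(a\epsilon+s_a\gamma')=a\,\mathbb E\big(\phi''(aU+s_a\gamma')-\phi''(a\epsilon+s_a\gamma')\big)=-a^2\mathbb E\,U\phi'''(aU+s_a\gamma').$$
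Hence $\frac d{da}\mathbb E\phi(Y_a)=\sum_e\mathbb E\,\xi_e\partial_e^3\phi(Y_a)$, where $\xi_e$ is the value at $x=a\epsilon_e+s_a\gamma_e'$ of
$$-a^2\,\frac{\mathbb E\,U\varphi((x-aU)/s_a)}{\mathbb E\,\varphi((x-a\epsilon_e)/s_a)}.$$
This function is odd and bounded by $\exp(16)$. So the $\xi_e$ are independent, centred, bounded and independent of $\gamma$.

Let $g_t^e$ be row $e$ of $T_t$. Let $q_t^e$ be the symmetric matrix of the form
$$\langle g_t^e,h\rangle^2+\langle g_t^e,h\rangle\langle g_{t+1}^e,h\rangle+\langle g_{t+1}^e,h\rangle^2.$$
Telescoping gives $h_e^3=\sum_t\langle g_t^e-g_{t+1}^e,h\rangle\langle h,q_t^eh\rangle$. Apply this identity to $\partial_e^3$ and integrate twice by parts in $\gamma$. We get $\frac d{da}\mathbb E\phi(Y_a)=\mathbb E\langle v,\nabla\phi(Y_a)\rangle$, with
$$v=32\sum_{e,t}\xi_e(g_t^e-g_{t+1}^e)\big(\langle\gamma,q_t^e\gamma\rangle-\operatorname{tr}q_t^e\big).$$
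Thus $\langle f,v\rangle=\langle\gamma,Q\gamma\rangle-\operatorname{tr}Q$, where $Q=\sum\xi_eQ_e$ and $Q_e=32\sum_tu_t(e)q_t^e$. By (2.16), $\|Q\|\le C$ and $\sum_e\|Q_e\|_{HS}^2\le C$. The two parts of (2.13) give $\mathbb Ee^{\theta\langle f,v\rangle}\le e^{C\theta^2}$. Apply lemma 3 to $\mathbb E(v\mid Y_a)$ and use Jensen's inequality. □

**LEMMA 11.** *The vector $\epsilon\in\{-1,1\}^A$ can be coupled with a standard normal $\gamma$ so that*
$$\mathbb E\exp(\theta\langle f,\epsilon-\gamma\rangle)\le\exp(C\theta^2\log2n)\qquad(|\theta|\le c).$$

**PROOF.** By induction we construct $\gamma=P+R$, with $P$ and $R$ independent $N(0,\frac12I)$ vectors, such that for every function $\Psi\ge0$
$$\mathbb E\,e^{\theta\langle f,\epsilon-\gamma\rangle}\Psi(P)\le\exp(C\theta^2\log2n)\,\|\Psi(P)\|_2.\tag{2.18}$$
For $n<16$, take $\epsilon$ independent of $(P,R)$ and use Cauchy–Schwarz.

For $n\ge16$, apply lemma 2 to the projection on $\mathcal V_{n/2}^\perp$, and then lemma 9 to the resulting coordinates. This gives $B$ with $n/32\le|B|\le n/8$. Put $A'=A\setminus B$. Every $v\in\mathcal V_{n/2}$ satisfies $|v_B|^2\le7|v_{A'}|^2$, so $v_B=Hv_{A'}$ for a matrix with $\|H\|^2\le7$. By (2.15), $|f_B-Hf_{A'}|\le C$.

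Start from the variables $(\epsilon',P',R')$ for $A'$, and make three successive conditional draws.

1. Given $P'$, write $P'=U+H^TW/4$, with independent $W\sim N(0,I)$ and $U\sim N(0,\frac12I-H^TH/16)$.
2. Given $W$, draw $(\epsilon_B,O)$ as in lemma 10.
3. Given $O$, write $O=W'/4+P_B+R_B$, with independent centred normal $W',P_B,R_B$ of covariances $I,\frac12I,\frac12I$.

Then $\epsilon=(\epsilon',\epsilon_B)$ has the required law, and so does the pair
$$P=(U+H^TW'/4,\,P_B),\qquad R=(R',R_B).$$
The error $\langle f,\epsilon-\gamma\rangle$ has increased by
$$\Delta=\langle f_B,\epsilon_B+W/4-O\rangle+\tfrac14\langle Hf_{A'}-f_B,W-W'\rangle,$$
and $\|e^{\theta\Delta}\|_8\le e^{C\theta^2}$ for $|\theta|\le c$.

Condition on $U$. Two applications of Hölder's inequality give
$$\big\|\mathbb E(e^{\theta\Delta}\Psi(P)\mid W,\epsilon_B,O)\big\|_2\le\|e^{\theta\Delta}\|_8\,\big\|\mathbb E(\Psi(P)^{8/7}\mid O)\big\|_{7/3}^{7/8}.$$
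The squared correlation between $O$ and $W'/4+P_B$ is $\frac9{17}<(\frac74-1)/(\frac73-1)$. By Nelson's hypercontractive inequality, the last factor is at most $\|\Psi(P)^{8/7}\|_{7/4}^{7/8}=\|\Psi(P)\|_2$.

After averaging over $U$, the function $\mathbb E(e^{\theta\Delta}\Psi(P)\mid P')$ therefore has $L^2$ norm at most $e^{C\theta^2}\|\Psi(P)\|_2$. Insert it in (2.18) for $A'$. Since $|A'|\le31n/32$, the induction closes. □

## 3. PROOFS OF THE THEOREMS

**PROOF OF THEOREM 1.** For each large integer $r$ put $m=\lfloor c_2r\rfloor$. Choose $c_2$ so small that the variances in lemma 5 have sum at most $2^{r/1000}$. Place $M=\lfloor2^{r/3}\rfloor$ scaled copies of $E$ in subcubes of $[0,1]^k$, all these cubes being disjoint, also for different $r$. Give each copy of $e$ the mass $2^{-r}\sigma_e^2$, computed with $\sigma=2^{C_1m}$. Generation $r$ then has mass at most $2^{-r/2}$. Put the remaining mass at a point outside the cubes. This defines $F$.

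Let $2^r\le N<2^{r+1}$. The centred counts at the atoms of generation $r$ are within $CN^{-1/2}$, in total variation, of $M$ independent copies of the Poisson vector of lemma 5, with $\sigma=2^{C_1m}(N2^{-r})^{1/2}$. The same holds for the corresponding increments of $G_N$ and the normal vector. Indeed, after division by the $\sigma_e$, their covariance is $I-vv^T$ with $|v|^2\le2^{-r/2}$.

An orthant within a subcube is a signed sum of $2^k$ orthants of $\mathbb R^k$. It therefore suffices to show the following for any coupling of the two product models: the event $\Omega$ that all $M$ copies have uniform error at most $R_m/2$ has probability less than $1/N$.

Suppose that $\mathbb P(\Omega)\ge1/N$. Conditioning on $\Omega$ changes each of the two product laws by relative entropy at most $\log N$. By superadditivity, there is a copy whose two conditional marginals have relative entropies summing to at most $2M^{-1}\log N$. By Pinsker's inequality, each is within $N^{-1/7}$ of its original law in total variation.

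We thus obtain an exact coupling for one copy whose error is at most $R_m/2$ outside an event of probability $2N^{-1/7}$. The $L^8$ norm of this error is at most $C\sum\sigma_e\le CN^{1/1000}$. Its $L^4$ norm is therefore at most $R_m/2+o(1)$, contradicting lemma 5. Since $m\asymp\log N$, the theorem follows. □

**PROOF OF THEOREM 2.** Cut each axis at the $j/N$-quantiles of the corresponding marginal of $\bar F_N$. This gives at most $2N+1$ intervals, each of which is a single point or has expected count at most 1. Replace the observations by their grid cells, and let $\mathcal F$ consist of the indicators of the grid orthants. We first treat this finite class.

*Step 1: the minors.* Consider an $r\times r$ matrix with entries $\frac12(f(x_e')-f(x_e''))$. Use dyadic boxes $Q$ in the first $k-1$ grid coordinates. There is $\Lambda\le C(\log N)^{k-1}$ such that each point lies over at most $\Lambda$ boxes, and each orthant is a disjoint union of at most $\Lambda$ sets $Q\times(-\infty,t]$.

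Order those of the $2r$ points that lie over $Q$ by their last coordinate, and cut them into blocks of size $\lceil2r\Lambda/b\rceil$. There are at most $b$ full blocks altogether. Each orthant consists of disjoint full blocks and at most $2r\Lambda^2/b$ further points.

The singular values of the matrix therefore satisfy $\sum_{i>b}s_i^2\le r^2\Lambda^2/(2b)$. Taking $b=i/2$ gives $s_i\le\sqrt2\,r\Lambda/i$. So the determinant is at most $D^r$ in absolute value, where $D=4\Lambda$. Lemmas 8 and 11 apply after division by $D$.

*Step 2: doubling.* Consider $n$ independent observations, with centred sum $S\in\mathbb R^{\mathcal F}$ and covariance $\Sigma$. Let $\mathcal X=(X_i',X_i'')_{i\le n}$ consist of two independent copies of each observation, and let $S'$ be its centred sum. Selecting one member of each pair at random gives
$$S=\tfrac12S'+\sum_i\epsilon_id_i,\qquad d_i(f)=\tfrac12\big(f(X_i')-f(X_i'')\big).$$
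Given $\mathcal X$, lemma 11 couples the last sum with a normal vector of covariance $\Gamma(\mathcal X)=\sum d_id_i^T$. We next couple this vector with one of covariance $\mathbb E\Gamma(\mathcal X)=\Sigma/2$.

Generate $\mathcal X$ and an independent copy $\tilde{\mathcal X}$ from two independent doubled samples, by exchanging their $i$-th pairs according to independent signs $\eta_i$. Index the $2n$ pairs by $A$, and put $\xi=(\eta,-\eta)$. With $M=M(\xi)$ from lemma 8 and a standard normal $\gamma$, the vectors $(I\pm M)^T\gamma$ have covariances
$$I\pm\operatorname{diag}\xi+M^TM.$$
From each, split off a normal summand of covariance $M^TM$, independent of the rest of that vector. Pair the two remainders with $f/\sqrt2$. This gives a jointly normal coupling of the covariances $\Gamma(\mathcal X)$ and $\Gamma(\tilde{\mathcal X})$, whose error at $f$ has variance at most $8|L_f\xi|^2$.

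Average the joint covariance matrix conditionally on $\mathcal X$. The result defines a normal coupling of $\Gamma(\mathcal X)$ with $\Sigma/2$. By Jensen's inequality, the moment generating function of its error at $f$ is at most $\mathbb E\exp(4\theta^2|L_f\xi|^2)$. Combining (2.13) with lemmas 8 and 11, we obtain
$$S=\tfrac12S'+2^{-1/2}G+Z,\qquad\mathbb Ee^{\theta Z(f)}\le e^{C\theta^2D^2\log2n}\quad(|\theta|\le c/D),\tag{3.1}$$
where $G\sim N(0,\Sigma)$ is independent of $\mathcal X$.

*Step 3: iteration.* Apply (3.1) for $n=2^{r-1}N,\dots,2N,N$, generating each sample from the preceding one. The normal terms are mutually independent. If $\Sigma$ now denotes the covariance of the original sum $S$, then $S$ is the sum of three terms: a centred normal vector of covariance $(1-2^{-r})\Sigma$, a centred vector of covariance $2^{-r}\Sigma$, and $\sum_{i<r}2^{-i}Z_i$. Here $Z_i$ is the error for $n=2^iN$.

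Use Hölder's inequality with exponents $2^{i+1}$, and take a weak limit as $r\to\infty$. We get a coupling with
$$\mathbb Ee^{\theta(S(f)-G(f))}\le e^{C\theta^2D^2\log N}\qquad(|\theta|\le c/D).$$
Since $|\mathcal F|\le(CN)^k$, both assertions hold on the grid.

*Step 4: leaving the grid.* Draw the original sample and the whole of $G_N$ conditionally on their grid values. An orthant differs from the largest grid orthant inside it only within $k$ slabs, each of expected count at most 1. Chernoff's bound shows that the resulting remainders of $S_N$ are all at most $C(\log N+x)$, with probability at least $1-e^{-x}$.

The remainders of $G_N$ have variance at most $k$. In their canonical metric, their covering numbers at radius $\varepsilon\le1$ are at most $(CN/\varepsilon^2)^{2k}$. Dudley's bound and Gaussian concentration give the same estimate for them. All remainders have second moment at most $k$, so both assertions extend to $\mathbb R^k$. □

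**PROOF OF THEOREM 3.** For $a\in\{1,2,\dots\}^k$ let $\phi_a(x)=\prod_i\sqrt2\sin\pi a_ix_i$. Order the indices by $\prod a_i$. The $r$-th product is at most $Cr/(\log r)^{k-1}$ for $r\ge2$. Put $d_j=2^{j+2}$, and let $\mathcal H_j$ be the span of the functions numbered $d_j,\dots,2d_j-1$.

Let $\Delta$ be a finitely supported signed measure on the cube. The function $t\mapsto\Delta[0,t]$ has cosine coefficients $\pm\Delta(\phi_a)/(\pi^k\prod a_i)$. By Bessel's inequality, for orthonormal systems $(\psi_{jb})_b$ in the spaces $\mathcal H_j$,
$$\int\Delta[0,t]^2dt\ge c\sum_{j\ge1}j^{2k-2}d_j^{-2}\sum_b\Delta(\psi_{jb})^2.\tag{3.2}$$

Let $\beta$ be a large constant. Choose independent uniform points $x_b$, $1\le b\le N^{1/(2\beta)}$. Give them the masses $p_b=b^{-\beta}/\beta$, and put the remaining mass at the origin.

For $2^j\le b<2^{j+1}$, let $K_b$ be the reproducing kernel of the functions in $\mathcal H_j$ that vanish at $x_1,\dots,x_{b-1}$. This space has dimension at least $d_j/2$. Put $y_b=K_b(x_b,\cdot)/d_j$. These functions are mutually orthogonal, and
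$$|y_b|\le2^k,\qquad\int y_b^2\le2^k/d_j,\qquad\mathbb Ey_b(x_b)\ge\tfrac12.$$
Call $b$ *good* if
$$y_b(x_b)\ge\tfrac14\qquad\text{and}\qquad\sum_{b'>b}p_{b'}y_b(x_{b'})^2\le2^{-k-8}p_b.$$
The first condition has probability at least $2^{-k-2}$. The sum in the second has mean at most $2^kp_b/(\beta-1)$. So for large $\beta$, each $b$ is good with probability at least $2^{-k-3}$. Fix points for which
$$\sum_{j\ge1}j^{2k-2}d_j^{-1}\,\#\{\text{good }b\in[2^j,2^{j+1})\}\ge c(\log N)^{2k-1}.\tag{3.3}$$

Let $X$ have the resulting distribution, and let $b$ be good. Then
$$\mathbb Ey_b(X)^3\ge\frac{3p_b}{256},\qquad\mathbb Ey_b(X)^2\le Cp_b,\qquad|\mathbb Ey_b(X)|\le C/\beta,$$
with $C$ independent of $\beta$. For large $\beta$, the third central moment of $y_b(X)$ is thus at least $p_b/128$.

Put $Y=\int y_b\,dS_N$ and $Z=\int y_b\,dG_N$. For large $N$ we have $Np_b\ge1$, so both fourth moments are at most $C(Np_b)^2$. Under any coupling,
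$$Np_b/128\le\mathbb E(Y^3-Z^3)\le CNp_b\|Y-Z\|_2.$$
Hence $\mathbb E(Y-Z)^2\ge c$. Apply (3.2) to $d(S_N-G_N)$ and the normalised good functions $y_b$, take expectations, and use (3.3). □

## REFERENCES

[1] AMBROSIO, L., GIGLI, N. & SAVARÉ, G. (2008), *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser.

[2] BECK, J. (1985), *Lower bounds on the approximation of the multivariate empirical process*, Z. Wahrsch. Verw. Gebiete 70, 289–306.

[3] BONIS, T. (2020), *Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem*, Probab. Theory Related Fields 178, 827–860.

[4] BRENIER, Y. (1991), *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math. 44, 375–417.

[5] CATTANEO, M.D., MASINI, R.P. & UNDERWOOD, W.G. (2026), *Higher-order Yurinskii coupling*, arXiv:2611.41795.

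[6] CATTANEO, M.D. & YU, R. (2024), *Strong approximations for empirical processes indexed by Lipschitz functions*, arXiv:2406.04191.

[7] CHATTERJEE, S. (2012), *A new approach to strong embeddings*, Probab. Theory Related Fields 152, 231–264.

[8] HALÁSZ, G. (1981), *On Roth's method in the theory of irregularities of point distributions*, Recent Progress in Analytic Number Theory 2, Academic Press, 79–94.

[9] KOMLÓS, J., MAJOR, P. & TUSNÁDY, G. (1975), *An approximation of partial sums of independent RV's, and the sample DF. I*, Z. Wahrsch. Verw. Gebiete 32, 111–131.

[10] LOVÁSZ, L., SPENCER, J. & VESZTERGOMBI, K. (1986), *Discrepancy of set-systems and matrices*, European J. Combin. 7, 151–160.

[11] MASSART, P. (1989), *Strong approximation for multivariate empirical and related processes, via KMT constructions*, Ann. Probab. 17, 266–291.

[12] NIKOLOV, A. (2017), *Tighter bounds for the discrepancy of boxes and polytopes*, Mathematika 63, 1091–1113.

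[13] RIO, E. (1994), *Local invariance principles and their application to density estimation*, Probab. Theory Related Fields 98, 21–45.

[14] RIO, E. (2011), *Asymptotic constants for minimal distance in the central limit theorem*, Electron. Commun. Probab. 16, 96–103.

[15] SPIELMAN, D.A. & SRIVASTAVA, N. (2012), *An elementary proof of the restricted invertibility theorem*, Israel J. Math. 190, 83–91.

[16] TUSNÁDY, G. (1977), *A remark on the approximation of the sample DF in the multidimensional case*, Period. Math. Hungar. 8, 53–55.

[17] WENGIEL, N. (2026), *Resolving Tusnády's problem*, arXiv:2611.06998.

[18] VAN ZUYLEN, M.C.A. (1975), *Some properties of the empirical distribution function in the non-i.i.d. case (part II)*, Report SW 37/75, Mathematisch Centrum, Amsterdam.
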